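# A Criterion for Connecting Finite-Memory Bandit Automata into an Optimal Markov Controller

Claude

*Autonomous unpublished manuscript*

Witten (1977) proposed to control an unknown discounted Markov environment by placing a bandit automaton at each state and rewarding it through temporal-difference estimates of constant gain $\beta$. This paper determines when the proposal works for finite automata which forget their past quickly and hold an action of mean reward $v$ for about $e^{Nf(v)}$ trials, with $f$ increasing. Suppose that $N\beta\to0$ and $\log(1/\beta)=o(N)$. Consider environments which are irreducible under every policy and have mean rewards in the domain of $f$. The controller becomes optimal in all of them, as $N\to\infty$, if and only if $f$ satisfies one explicit inequality. The automata of Robbins and Krylov satisfy it for every discount factor. When mean rewards exceed $1/2$, Tsetlin's automaton also does, whereas a majority-vote automaton violates it for every discount factor. A related controller stores only one action and one real number per state. It is shown to have small average regret in every finite environment, from any initial state, after a time which is linear in the number of states but exponential in the reciprocal of the accuracy.

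## INTRODUCTION

The controller of Witten (1977) is now known as an early actor–critic scheme. The question behind it was a modular one: can a given bandit controller, such as the finite-memory automata then being studied (Robbins, 1956; Cover and Hellman, 1970; Tsetlin, 1973), be replicated and interconnected so as to control a Markov environment? Witten showed that, with the estimates replaced by exact values, local equilibrium implies global optimality and local improvement implies global improvement. He treated the corruption of an optimal policy by random fluctuations only qualitatively.

For automata of this kind, corruption is the main issue. They never stop changing their actions, so every policy is eventually abandoned, and what matters is the fraction of time spent at each. An automaton's occasional lapses also lower the rewards of the automata that lead to it. If one of these is sensitive enough, it will come to prefer an inferior action with a steadier reward.

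Later work has mostly used other kinds of learner. Wheeler and Narendra (1986) placed automata with adjustable action probabilities at the states of an ergodic chain. Convergence of actor–critic schemes with real-valued policy parameters has been studied by Konda and Borkar (1999), Bhatnagar *et al.* (2023), and Hamza and Chen (2026), among others. Even-Dar *et al.* (2009) and Jin *et al.* (2021) place an adversarial no-regret learner at each state. The closest modular result is that of Kash *et al.* (2024), which admits any slowly changing no-regret bandit algorithm, rewarded by Monte Carlo returns, in a rapidly mixing ergodic environment. These results give sufficient conditions, and they do not cover the classical fixed-structure automata, which change action abruptly and have no adversarial regret guarantee.

Theorem 1 gives a necessary and sufficient condition for a broad class of such automata, in irreducible environments and for the range of gains stated above. It concerns the actual stochastic controller, with noisy estimates and a single trajectory. When the condition holds, every non-optimal policy is used for an exponentially small fraction of the time. When it fails, there is a six-state environment in which this is true of the *optimal* policy. So the ability to solve bandit problems is not enough.

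Section 3 reduces the problem to a comparison of spanning trees, following Freidlin and Wentzell (1984). Young (1993) and Marden *et al.* (2014) have used this method for learning in games. The main new step, in Section 4, is a one-parameter deformation of Bellman's equation which identifies a cheapest tree. Section 5 tests the classical automata. Section 6 removes irreducibility, and all dependence of the parameters on the environment's size and mixing, for one especially simple rule.

## 1. The Environment

The environment has $n$ states. State $i$ offers $m_i\le m$ actions, and action $k$ leads to state $j$ with probability $p_{ijk}$. On entering $j$ the environment emits a reward in $[0,1]$, drawn afresh from a distribution with mean $g_j$. Fix a discount factor $\gamma\in(0,1)$, and for a vector $V$ put

$$Q_{ik}(V)=\sum_j p_{ijk}\,[(1-\gamma)g_j+\gamma V_j].$$

A *policy* $\pi$ assigns an action to each state. Its value $V^\pi$ solves $V_i=Q_{i\pi(i)}(V)$. The optimal value $V^*$ solves $V_i=\max_kQ_{ik}(V)$, and $\pi$ is *optimal* if $V^\pi=V^*$.

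We use two standard facts (Puterman, 1994).

* If $Q_{i\pi'(i)}(V^\pi)\ge V^\pi_i$ for all $i$, then $V^{\pi'}\ge V^\pi$.
* Among the policies agreeing with $\pi$ outside a given set of states there is a *worst* one, whose value $V$ is least in every coordinate. It satisfies $Q_{ik}(V)\ge V_i$ for every pair $(i,k)$ that these policies use.

The environment is *irreducible* if every policy induces an irreducible chain. In that case there is a number $D$ such that, however actions are chosen, any $D$ consecutive steps visit all states with conditional probability at least $1/2$. To see this, start with the set $\{j\}$ and repeatedly add any state all of whose actions can lead into the set. If this process stopped before including every state, some policy would have a closed set avoiding $j$. So each $j$ is reached within $n$ steps with probability bounded below.

## 2. The Controller

Each state $i$ has an estimate $e_i\in[0,1]$ and, if $m_i>1$, a learning automaton $\mathrm{LA}_i$ which holds one of its actions. The actions held form the current policy. In state $i$ the held action $k$ is taken, and a new state $j$ and reward $g$ are observed. As in Witten (1977), the controller computes

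$$g'=(1-\gamma)g+\gamma e_j,\qquad e_i\leftarrow(1-\beta)e_i+\beta g'. \tag{1}$$

Then $\mathrm{LA}_i$ receives one bit, which is a success with probability $g'$. Given the history before the step, the probability of success is therefore $Q_{ik}(e)$.

An automaton has finitely many internal states. It moves among them, perhaps at random, in response to its bits and without regard to the action held. Some moves are *shifts*. At a shift the held action is replaced by one of the others, chosen uniformly. A *design* is a sequence of such automata, indexed by $N$.

Say that an input is *at least* $v$ if every bit has conditional probability of success at least $v$, given all that precedes it. Define *at most* $v$ likewise. Let $J\subset(0,1)$ be an open interval, and let $f:J\to(0,\infty)$ be continuous and strictly increasing. A design has *exponent $f$ on $J$* if there are positive integers $L=e^{o(N)}$ such that the following hold for each $v\in J$, uniformly over initial internal states and inputs.

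* **(A1)** With input at least $v$, there is no shift in the first $L$ steps with probability at least $e^{-o(N)}$.
* **(A2)** With input at least $v$, the first shift occurs at step $l$ with probability at most $e^{-Nf(v)+o(N)}$, uniformly in $l>L$.
* **(A3)** With input at most $v$, there is a shift in the first $L$ steps with probability at least $e^{-Nf(v)-o(N)}$.

These conditions say that the automaton forgets its initial state within $L$ steps, and then shifts at a rate of about $e^{-Nf(v)}$. They imply that a bandit arm of mean $v$ is held for a mean time $e^{Nf(v)+o(N)}$. Every such design is therefore asymptotically optimal for every bandit problem with means in $J$. By (A2), condition (A1) remains true when $L$ is replaced by any other number of size $e^{o(N)}$.

In Sections 3–5 every $\mathrm{LA}_i$ is the $N$th automaton of one design, and the gain $\beta=\beta_N$ satisfies

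$$N\beta\to0,\qquad \log(1/\beta)=o(N). \tag{2}$$

These are quantitative versions of Witten's two requirements, that the estimates have small variance and that they be faster than the automata. For each $N$ the controller is time-invariant. We study

$$P_N(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr[\text{the policy at step }t\text{ is }\pi].$$

All bounds are uniform in the initial state of the controller and environment.

## 3. Changes of Policy

Fix an irreducible environment whose mean rewards lie in $[a,b]\subset J$. All values $V^\pi_i$ then lie in $[a,b]$. Call a probability *negligible* if, for each $C$, it is at most $e^{-CN}$ for large $N$. Put

$$M=\lceil N(L+1/\beta)\rceil=e^{o(N)}.$$

A *sweep* is a stretch of steps that visits every state. By Azuma's inequality, $M$ given consecutive steps contain at least $M/4D$ disjoint sweeps, except with negligible probability. In particular each automaton then takes more than $L$ steps, for large $N$.

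**LEMMA 1.** *Fix $\eta>0$, $V\in[0,1]^n$, and $K=e^{o(N)}$. Except with negligible probability, the following holds for all $t\le K$. If every pair $(i,k)$ used before time $t$ satisfies $Q_{ik}(V)\ge V_i$, then*

$$\max_i\,(V_i-e_i(t))\le\eta+\max_i\,(V_i-e_i(0))_+,$$

*and the last term can be omitted when $t\ge M$. The same holds for $e_i-V_i$ if the pairs used satisfy $Q_{ik}(V)\le V_i$.*

*Proof.* Let $\xi_i$ start at zero, and at each visit to $i$ update it by

$$\xi_i\leftarrow(1-\beta)\xi_i+\beta\,(g'-Q_{ik}(e)).$$

After a given number of visits, $\xi_i$ is a sum of martingale differences whose squared bounds total at most $\beta$. Put $\zeta=(1-\gamma)\eta/2$. By Azuma's inequality, all $|\xi_i|$ remain at most $\zeta$ up to time $K$, except with probability $2nKe^{-\zeta^2/2\beta}$. This is negligible by (2).

On that event, put $y_i=V_i-e_i+\xi_i$. A visit to $i$ replaces $y_i$ by

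$$(1-\beta)y_i+\beta(V_i-Q_{ik}(e))\le(1-\beta)y_i+\beta\gamma(\max_jy_j+\zeta).$$

Hence $Y=(\max_jy_j-\gamma\zeta/(1-\gamma))_+$ never increases, and each sweep multiplies it by at most $1-\beta(1-\gamma)$. Also $V_i-e_i\le Y+\eta/2$. After $M/4D$ sweeps we have $Y\le e^{-(1-\gamma)N/4D}\le\eta/2$ for large $N$. The reversed statement is symmetric. ∎

Although the automata are coupled, only one of them moves at each step. This allows their probabilities to be multiplied. For each automaton in some collection, fix an event $E_i$ determined by a bounded number of its own steps. Fix also a *restriction*: a closed interval, which may depend on its own history, in which each success probability is to lie. Let a *shadow* of $\mathrm{LA}_i$ imitate it for as long as its input obeys the restriction. Afterwards the shadow receives, at visits to $i$, artificial bits which do obey it.

**LEMMA 2.** *Suppose that $p_i\le\Pr[E_i]\le p_i'$ for every input obeying the restriction. Then the probability that every shadow realizes its event lies between $\prod p_i$ and $\prod p'_i$.*

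*Proof.* Let $u_i$ be the greatest conditional probability of $E_i$, given the shadow's own history, over all permitted continuations of its input. It is computed by backward induction. A step of shadow $i$ does not increase $u_i$ in conditional mean, and leaves the other factors unchanged. So $\prod u_i$ is a bounded supermartingale. Every state is visited infinitely often, so the product eventually equals the indicator of $\bigcap E_i$. This proves the upper bound. Using least conditional probabilities gives the lower bound. ∎

One shift can disturb the estimates and provoke others before they settle, so we must allow for cascades. For a policy $\rho$ and a list of distinct states $i_1,\dots,i_l$, let $\rho_s$ be a worst policy among those agreeing with $\rho$ outside $\{i_1,\dots,i_{s-1}\}$. Thus $\rho_1=\rho$. For $\rho'\ne\rho$ define

$$c(\rho,\rho')=\min\sum_{s=1}^l f\big(V^{\rho_s}_{i_s}\big), \tag{3}$$

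where the minimum is over lists containing every state at which $\rho$ and $\rho'$ differ.

A *tree rooted at $\pi$* has one directed edge out of each policy other than $\pi$, and no cycles. Let $c(\pi)$ be the least total of the costs (3) over such trees. Call a tree $\mathcal T$ *simple* if each of its edges $\rho\to\rho'$ changes the action at a single state $i$. In that case let $d(\mathcal T)$ be the sum of $f(V_i^\rho)$ over its edges.

**LEMMA 3.** *For every policy $\pi$ and every simple tree $\mathcal T$, with any root,*

$$P_N(\pi)\le\exp\{-N[c(\pi)-d(\mathcal T)]+o(N)\}.$$

*Proof.* Choose $\eta_0>0$ with $a_0=a-2\eta_0\in J$. Call a state of the whole system *regular* if all $e_i\ge a-\eta_0$. Apply Lemma 1 to the constant vector $a$. Over any horizon $e^{o(N)}$, and except with negligible probability, it shows two things:

* from any start, the state is regular from time $M$ on;
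* from a regular start, all inputs are at least $a_0$.

By (A1) and Lemma 2, a regular state is therefore followed by $5M$ steps without a shift with probability at least some $\omega=e^{-o(N)}$.

*Quiet windows.* Divide time into windows of $2M$ steps. A window is *quiet* if it begins in a regular state and contains no shift. From any state at time $t$, the window beginning in $[t+M,t+3M)$ is quiet with probability at least $\omega/2$. So quiet windows recur, and the wait for one exceeds $K=5M\lceil N^2/\omega\rceil=e^{o(N)}$ only with negligible probability.

For fixed $N$, choose a sequence of horizons which attains $P_N(\pi)$ and along which the following averages converge. Let $\mu(\rho)$ be the limiting expected fraction of windows that are quiet with policy $\rho$. Let $F(\rho,\rho')$ be the part of this fraction for which the next quiet window has policy $\rho'$. Counting arrivals and departures gives

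$$\sum_{\rho'}F(\rho,\rho')=\mu(\rho)=\sum_{\rho'}F(\rho',\rho). \tag{4}$$

If the state at time $t$ is regular with policy $\pi$, the window beginning in $[t+M,t+3M)$ is quiet *with policy $\pi$* with probability at least $\omega/2$. Hence

$$P_N(\pi)\le 2\mu(\pi)/\omega+\text{a negligible term}. \tag{5}$$

*Upper bound on $F$.* Start a window in a regular state with policy $\rho$. Consider the event that it is quiet, and that the automata shifting before the next quiet window are $i_1,\dots,i_l$, in order of their first shifts.

Until $\mathrm{LA}_{i_s}$ first shifts, the policy agrees with $\rho$ outside $\{i_1,\dots,i_{s-1}\}$. Apply Lemma 1 with $V=V^{\rho_s}$, and discard negligible events. From the middle of the window through that first shift, the input of $\mathrm{LA}_{i_s}$ is at least $V^{\rho_s}_{i_s}-\eta$. Counted from the middle of the window, the shift comes after more than $L$ and at most $K+M$ of its own steps. By (A2) and Lemma 2, the event has probability at most

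$$\prod_s (K+M)\exp\{-Nf(V^{\rho_s}_{i_s}-\eta)+o(N)\}$$

plus a negligible term. The window is quiet with probability at least $\omega$, there are finitely many lists, and $\eta$ is arbitrarily small. Therefore

$$F(\rho,\rho')\le\mu(\rho)\,e^{-Nc(\rho,\rho')+o(N)}\qquad(\rho'\ne\rho). \tag{6}$$

*Lower bound on $F$.* Let $\rho'$ differ from $\rho$ only at $i$, and take $\eta\le\eta_0$ small. Start a window in a regular state with policy $\rho$. With probability at least $\omega/2$ it is quiet and ends with all $|e_j-V_j^\rho|\le\eta$.

From that moment apply Lemma 2 to the following events. Automaton $i$ shifts to $\rho'(i)$ within $L$ of its steps, this being its first shift, and does not shift in its next $4M$ steps. Its input is restricted to be at most $V^\rho_i+2\eta$ up to the shift, and at least $a_0$ afterwards. Every other automaton, with input at least $a_0$, makes no shift in $4M$ of its steps.

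By (A1) and (A3), the shadows realize these events with probability at least $\exp\{-Nf(V_i^\rho+2\eta)-o(N)\}$. When they do, Lemma 1 shows that, outside a negligible event, the true inputs obey the restrictions for $4M$ steps. The shadows then coincide with the true automata. Again outside a negligible event, the shift falls in the next window, and the window after it is quiet with policy $\rho'$. Thus

$$F(\rho,\rho')\ge\mu(\rho)\,e^{-Nf(V_i^\rho)-o(N)}. \tag{7}$$

*Trees.* Quiet windows have positive frequency, so (4) and (7) make every $\mu(\rho)$ positive. The matrix $F(\rho,\rho')/\mu(\rho)$ is stochastic and irreducible, and $\mu$ is invariant for it. By the Markov chain tree theorem (Freidlin and Wentzell, 1984, Chap. 6), $\mu(\pi)$ is proportional to the sum, over trees rooted at $\pi$, of the product of the matrix entries along the edges. Compare $\pi$ with the root of $\mathcal T$, where $\mu\le1$, and use (5)–(7). ∎

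## 4. Stability of the Optimal Policy

The criterion on the exponent is

$$f(xv+(1-x)r)-f(xu+(1-x)r)\le f(v)-f(u) \tag{C}$$

for all $u<v\le r$ in $J$ and all $x\in[0,\gamma]$. The right side measures how rare it is for one automaton to lapse from value $v$ to value $u$. The left side measures how much that lapse hastens the shifts of a better-rewarded automaton whose value depends on it with weight $x$.

**THEOREM 1.** *Let a design have exponent $f$ on $J$, and let the gains satisfy (2).*

(i) *Suppose (C) holds. Then in every irreducible environment with mean rewards in $J$,*

$$P_N(\pi)\le e^{-N\Psi(\pi)+o(N)},$$

*where $\Psi(\pi)>0$ for every non-optimal $\pi$. If the slope of $f$ is everywhere at least $\kappa$, then $\Psi(\pi)\ge\kappa\max_i(V_i^*-V_i^\pi)$.*

(ii) *Suppose (C) fails. Then there is an irreducible six-state environment, with mean rewards in $J$ and a unique optimal policy $\pi^*$, in which $P_N(\pi^*)\to0$ exponentially in $N$.*

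*Proof of* (i). We construct $\Psi$ and a simple tree $\mathcal T$ with $c(\pi)-d(\mathcal T)\ge\Psi(\pi)$ for all $\pi$. Lemma 3 then applies.

*Step 1: a path from $V^\pi$ to $V^*$.* For a *level* $v\in[a,b]$, let $W=W^\pi(v)$ solve

$$W_i=\max\Big\{Q_{i\pi(i)}(W),\ \min\big(v,\ \max_kQ_{ik}(W)\big)\Big\}. \tag{8}$$

Each state is allowed to improve on its action, but only up to the level $v$. The right side is a monotone $\gamma$-contraction of $[a,b]^n$, so the solution is unique. It satisfies

$$W^\pi(a)=V^\pi,\qquad W^\pi(b)=V^*,\qquad W^\pi(v)\le W^\pi(v+\delta)\le W^\pi(v)+\delta$$

for $\delta\ge0$. Consequently, for all $i$ and $k$,

$$v-Q_{ik}(W^\pi(v))\ \text{ is continuous and strictly increasing in } v. \tag{9}$$

This function is nonpositive at $a$ and nonnegative at $b$.

At each level, each $W_i$ equals either $v$ or some $Q_{ik}(W)$. Each of the finitely many such selections is a linear system with a unique solution. That solution is the value of following the selected actions until a state of the first kind is reached, and receiving $v$ per step thereafter. Its $i$th coordinate has the form

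$$xv+(1-x)r, \tag{10}$$

where $x\ge0$ and $r\in[a,b]$ do not depend on $v$, and $x\le\gamma$ unless the coordinate is $v$ itself. Since $W^\pi$ is continuous, $[a,b]$ splits into finitely many intervals on each of which $W^\pi$ is one of these solutions.

Let $B(\pi)$ be the union of the intervals on which $W^\pi$ is not constant. Define

$$\Psi(\pi)=\int_{B(\pi)}df,\qquad G(\pi,v)=f(v)+\int_{B(\pi)\cap[v,b]}df.$$

The length of $B(\pi)$ is at least $\max_i(V_i^*-V_i^\pi)$, which gives the stated lower bounds on $\Psi$. For optimal policies $\Psi=0$. The function $G(\pi,\cdot)$ is continuous and nondecreasing, and it is constant on each interval of $B(\pi)$.

*Step 2: cells.* Fix a *height* $h>0$. If $G(\pi,a)\le h$, let $v$ be the largest level with $G(\pi,v)\le h$, and call state $i$ *free* for $\pi$ if

$$\max_kQ_{ik}(W^\pi(v))\le v.$$

If $G(\pi,a)>h$, no state is free. The *cell* of $\pi$ consists of the policies agreeing with $\pi$ at all states that are not free. By (9), free sets and cells grow with $h$.

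At a free state, and at every level $v'\ge v$, the right side of (8) evaluated at $W^\pi(v')$ equals $\max_kQ_{ik}(W^\pi(v'))$, whatever action is held. So all policies in the cell have the same $W$ and the same $G$ on $[v,b]$. They therefore have the same level $v$ and the same free states. Thus the cells at height $h$ partition the policies. Moreover, if a cell has a free state, each of its policies satisfies $\Psi\le G(\cdot,a)\le h$.

*Step 3: the use of* (C). We claim that

$$\Psi(\pi)+f(V_i^\pi)\le h\quad\Longrightarrow\quad i\text{ is free for }\pi\text{ at height }h. \tag{11}$$

By (9) there is a unique level $v_0$ with $Q_{i\pi(i)}(W^\pi(v_0))=v_0$. We have $W_i^\pi(v_0)=v_0$, and below $v_0$ the coordinate $W^\pi_i$ exceeds the level. On each interval below $v_0$ it therefore has the form (10), with $x\le\gamma$ and $r$ at least the level. By (C), the increase of $f(W_i^\pi)$ over the interval is at most the increase of $f$. Outside $B(\pi)$ it does not increase at all. Summing gives

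$$f(v_0)-f(V_i^\pi)\le\int_{B(\pi)\cap[a,v_0]}df.$$

Hence $G(\pi,v_0)\le\Psi(\pi)+f(V_i^\pi)\le h$, and the level $v$ of Step 2 exists and is at least $v_0$.

Suppose $i$ were not free. Then $v<b$, and (8) and (9) give $W_i^\pi(v')=v'$ for all $v'$ slightly above $v$. These levels lie in $B(\pi)$, so $G(\pi,\cdot)$ is constant there. This contradicts the maximality of $v$ and proves (11).

*Step 4: cascades.* We claim that

$$\Psi(\rho)+c(\rho,\rho')\le h\quad\Longrightarrow\quad\rho\text{ and }\rho'\text{ share a cell at height }h. \tag{12}$$

Take a list attaining (3). Put $h_0=\Psi(\rho)$ and $h_s=h_{s-1}+f(V^{\rho_s}_{i_s})$. We show by induction that $i_1,\dots,i_s$ are free for $\rho$ at height $h_s$.

By the induction hypothesis, $\rho_s$ lies in the cell of $\rho$ at height $h_{s-1}$. So $\Psi(\rho_s)\le h_{s-1}$: this is trivial for $s=1$ and follows from Step 2 otherwise. By (11), $i_s$ is free for $\rho_s$ at height $h_s$. The policies $\rho_s$ and $\rho$ share a cell at that height, so $i_s$ is free for $\rho$ too. This completes the induction, and (12) follows since $h_l\le h$.

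*Step 5: the tree.* Call an action *preferred* at $i$, for a vector $V$, if it is the lowest-numbered maximizer of $Q_{ik}(V)$. Call $i$ *unsettled* under $\rho$ if $\rho(i)$ is not preferred for $V^\rho$. Exactly one policy $\pi^*$ has no unsettled state, and it is optimal.

For every other $\rho$, choose an unsettled state of least value, and call that value $u(\rho)$. Draw an edge from $\rho$ to the policy obtained by adopting the preferred action there. Along an edge the value vector does not decrease. If it stays the same, the number of unsettled states falls. The edges therefore form a simple tree $\mathcal T$ rooted at $\pi^*$, and $d(\mathcal T)=\sum_{\rho\ne\pi^*}f(u(\rho))$.

Call $\rho$ *high* at $h$ if $\rho=\pi^*$ or $\Psi(\rho)+f(u(\rho))>h$. We show that each cell at height $h$ contains at most one high policy. This is clear for a cell without free states, so consider any other cell, and let $v$ be its level.

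Let $\rho\neq\pi^*$ be a high policy in this cell. States of value less than $u(\rho)$ already use maximizing actions, so $V^\rho$ solves (8) at every level up to $u(\rho)$. Hence

$$G(\rho,u(\rho))=\Psi(\rho)+f(u(\rho))>h.$$

It follows that $v<u(\rho)$ and $W^\rho(v)=V^\rho$. Free states have value at most $v$, so none of them is unsettled. Thus at every free state $\rho$ uses the action preferred for the cell's common vector $W(v)$. The same is true of $\pi^*$ if it lies in the cell, since $W^{\pi^*}\equiv V^*$. Only one policy in the cell has this property.

*Step 6: comparison.* Let $Z(h)$ be the number of cells at height $h$. By Step 5, at most $Z(h)-1$ policies $\rho\ne\pi^*$ have $\Psi(\rho)+f(u(\rho))>h$. On the other hand, any tree has at least $Z(h)-1$ edges joining different cells. By (12), each of these has $\Psi(\rho)+c(\rho,\rho')>h$.

Integrate both counts over $h>0$, as in the usual analysis of minimum spanning trees. For a cheapest tree rooted at $\pi$ this gives

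$$d(\mathcal T)+\sum_{\rho\ne\pi^*}\Psi(\rho)\le c(\pi)+\sum_{\rho\ne\pi}\Psi(\rho).$$

Since $\Psi(\pi^*)=0$, we obtain $c(\pi)-d(\mathcal T)\ge\Psi(\pi)$. ∎

*Proof of* (ii). Let $u,v,r,x$ violate (C), and put $u'=xu+(1-x)r$ and $v'=xv+(1-x)r$. By continuity there is a $z\in J$ with $z<v'$ and

$$f(z)>f(u')+f(v)-f(u). \tag{13}$$

Note that $z>u'\ge u$.

Take four absorbing states with rewards $u,v,r,z$, and name them by those letters. Add states 1 and 2, each with reward $r$ and two actions.

* At state 2, the first action leads to $v$ and the second to $u$.
* At state 1, the first action leads to state 2 with probability $x/\gamma$ and otherwise to $r$. The second action leads to $z$.

Writing a policy as its actions at states 1 and 2, we have the following values.

| Policy | $V_1$ | $V_2$ |
|---|---|---|
| 11 | $v'$ | $v$ |
| 12 | $u'$ | $u$ |
| 21 | $z$ | $v$ |
| 22 | $z$ | $u$ |

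Only 11 is optimal. The simple tree $11\to12\to22\to21$ has

$$d(\mathcal T)=f(v)+f(u')+f(u).$$

In a tree rooted at 11, each of the three edges costs at least $f(u)$. One of them leaves the set $\{21,22\}$. Its list includes state 1, which contributes $f(z)$ to (3). So $c(11)\ge f(z)+2f(u)$, and this exceeds $d(\mathcal T)$ by (13).

Now modify every transition so that, with probability $\delta$, it goes to a uniformly chosen state. The environment becomes irreducible. All values and costs are continuous in $\delta$. For small $\delta$, therefore, 11 is still the only optimal policy and $c(11)>d(\mathcal T)$. Lemma 3 completes the proof. ∎

## 5. Particular Automata

For continuously differentiable $f$, condition (C) says that $xf'(w)\le f'(v)$ whenever $w=xv+(1-x)r$ with $v\le r$ and $0\le x\le\gamma$. Here $w\ge v$ and $x\le(1-w)/(1-v)$, with equality in the latter as $r\to1$. So if $J$ extends up to 1, condition (C) holds for every discount factor exactly when

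$$(1-v)f'(v)\ \text{ is nonincreasing on }J. \tag{14}$$

The first three designs below are classical (see Narendra and Thathachar, 1989). Each has a *depth* in $\{1,\dots,N\}$. When the depth falls to zero, the automaton shifts and restarts at depth 1.

*Robbins's automaton* (also associated with Krinsky). A success sets the depth to $N$, and a failure lowers it by one. Take $L=N$. A success on the first step ensures (A1). A first shift after step $N$ requires the latest $N$ bits to be failures, and $N$ failures always cause a shift. These give (A2) and (A3), with

$$f(v)=-\log(1-v),\qquad J=(0,1).$$

*Tsetlin's automaton.* A success raises the depth by one, up to $N$, and a failure lowers it by one. Take $L=N^2$, $v>1/2$, and $\theta=(1-v)/v$.

With input at least $v$, the quantity $\theta^{\rm depth}$ is a supermartingale while the depth is below $N$. So from depth $l$ the automaton reaches 0 before $N$ with probability at most $\theta^l$. This gives (A1), with probability at least $1-\theta-N^2\theta^{N-1}$. By Azuma's inequality, remaining strictly between 0 and $N$ for $N^2$ steps has negligible probability. Apart from that event, a first shift at a given step after $L$ requires a descent from $N$ beginning in one of the latest $N^2$ steps. This has probability at most $N^2\theta^{N-1}$, giving (A2).

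With input at most $v$, the depth before the first shift is dominated by a random walk started at $N$ with upward probability $v$. That walk reaches 0 with probability $\theta^N$, and does so after step $N^2$ only with negligible probability. This gives (A3). Hence

$$f(v)=\log\frac v{1-v},\qquad J=(\tfrac12,1).$$

*Krylov's automaton.* This is Tsetlin's automaton with each failure turned into a success with probability $1/2$. Replacing $v$ by $(1+v)/2$ gives

$$f(v)=\log\frac{1+v}{1-v},\qquad J=(0,1).$$

*The majority automaton.* This reads its bits in blocks of $N$. If at most half of a block are successes, it shifts with probability $1/2$. Take $L=2N$. The coin tosses give (A1), and the usual binomial tail bounds give (A2) and (A3), with

$$f(v)=-\tfrac12\log\big(4v(1-v)\big),\qquad J=(\tfrac12,1).$$

**COROLLARY.** *Let $\gamma\in(0,1)$ and assume (2). For the automata of Robbins, Krylov, and Tsetlin, in every irreducible environment with mean rewards in the respective interval $J$,*

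$$P_N(\pi)\le\exp\Big\{-\kappa N\max_i(V_i^*-V_i^\pi)+o(N)\Big\},$$

*with $\kappa=1,2,4$ respectively. For the majority automaton there is an irreducible environment with mean rewards in $(\frac12,1)$ in which the optimal policy is used for an exponentially small fraction of the time.*

*Proof.* For the first three designs, $(1-v)f'(v)$ equals $1$, $2/(1+v)$, and $1/v$ respectively. So (14) holds, and $f'$ is at least 1, 2, and 4. For the majority automaton, $f'(v)\to0$ as $v\to1/2$. Meanwhile $\gamma f'(\gamma v+(1-\gamma)r)$ has a positive limit for fixed $r>1/2$. So (C) fails. Apply Theorem 1. ∎

## 6. Arbitrary Environments

Theorem 1 requires irreducibility, and its error term depends on the environment. Both limitations can be removed for a rule with linear exponent which reads the estimate $e_i$ directly.

Fix $\lambda\ge1$ and put $\beta=\lambda^{-2}$. Each state stores only $e_i$ and its held action. At a visit to $i$ the controller takes that action and applies (1). It then moves to the next action, in cyclic order, with probability

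$$\tfrac12\beta\exp(-\lambda e_i),$$

where $e_i$ is the estimate before the update. Changing at random when things go badly is an old principle (Ashby, 1952). Notice that the rule never compares two actions.

Let $s_t$ and $k_t$ be the state and action at step $t$, and let $\Delta_t=V^*_{s_t}-Q_{s_tk_t}(V^*)$ be the loss from that action.

**THEOREM 2.** *In every finite environment, from every initial state of the controller, and for every $T\ge3n\lambda^2\exp\lambda$,*

$$\frac1T\sum_{t<T}\mathrm E\,\Delta_t\le\frac{\log m+4}{\lambda}.$$

*Consequently the expected discounted reward from step $t$ onward falls short of $V^*_{s_t}$ by at most $(\log m+4)/(\lambda(1-\gamma))$, on average over $t<T$.*

*Proof.* The idea is that a cyclic rule abandons every action equally often. It can therefore shift frequently only if even the best action looks poor.

Let $\varphi_t$ and $\varphi'_t$ be the values of $\exp(-\lambda e_{s_t})$ before and after the update at step $t$. Put $\psi_t=\exp(\frac18-\lambda Q_{s_tk_t}(e))$, using the estimates before the update. Write $\mathrm E_t$ for expectation given the history before step $t$. Hoeffding's lemma and the inequality of the means give

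$$\mathrm E_t\,\varphi'_t\le\varphi_t^{1-\beta}\psi_t^{\beta}\le(1-\beta)\varphi_t+\beta\psi_t. \tag{15}$$

Fix a state $i$ and an optimal action $k^*$ there. Let $\sum$ run over the visits to $i$ before time $T$, and $\sum^*$ over those at which $k^*$ is held. Let $R$ be the number of shifts away from $k^*$, so that $\mathrm ER=\frac\beta2\mathrm E\sum^*\varphi_t$. Because the order is cyclic, there are at most $m(R+1)$ shifts at $i$ in all. Hence

$$\mathrm E\sum\varphi_t\le m\,\mathrm E{\sum}^*\varphi_t+2m/\beta.$$

Action $k^*$ is held in at most $R+1$ spells. Within each spell the sum of $\varphi_t-\varphi_t'$ telescopes to at most 1. By (15),

$$\beta\,\mathrm E{\sum}^*(\varphi_t-\psi_t)\le\tfrac\beta2\,\mathrm E{\sum}^*\varphi_t+1.$$

Combining the last two inequalities,

$$\mathrm E\sum\varphi_t\le2m\,\mathrm E{\sum}^*\psi_t+4m/\beta. \tag{16}$$

Put $y_t=V^*_{s_t}-e_{s_t}(t)$, which lies in $[-1,1]$. One step changes an estimate by at most $\beta$, so

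$$\Big|\sum_jp_{s_tjk_t}(V_j^*-e_j(t))-\mathrm E_t\,y_{t+1}\Big|\le\beta. \tag{17}$$

When $s_t=i$ and $k_t=k^*$, we have $V_i^*=Q_{ik^*}(V^*)$. Then (17) and Jensen's inequality give

$$\exp(\lambda V_i^*)\,\psi_t\le\exp(\tfrac18+\tfrac1\lambda)\;\mathrm E_t\exp(\gamma\lambda y_{t+1}).$$

Define

$$X=\frac1T\sum_{t<T}\mathrm E\exp(\lambda y_t),\qquad C=2m\exp(\tfrac18+\tfrac1\lambda).$$

Multiply (16) by $\exp(\lambda V_i^*)/T$, sum over $i$, and use the concavity of the $\gamma$th power. By the assumption on $T$,

$$X\le C\Big(X^\gamma+\frac{\exp\lambda}T\Big)+\frac{4mn\exp\lambda}{\beta T}\le C(X^\gamma+1).$$

Thus $X^{1-\gamma}\le2C$, and Jensen's inequality yields

$$\frac{1-\gamma}T\sum_{t<T}\mathrm E\,y_t\le\frac{\log2C}\lambda. \tag{18}$$

Finally, $\mathrm E_t\,g'=Q_{s_tk_t}(e)$, so (17) implies

$$\Delta_t\le y_t-\gamma\,\mathrm E_t\,y_{t+1}+\beta-\mathrm E_t(g'-e_{s_t}).$$

By (1), the sum of $g'-e_{s_t}$ over $T$ steps is $1/\beta$ times the total change in the estimates, and so is at least $-n/\beta$. Summing and using (18),

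$$\frac1T\sum_{t<T}\mathrm E\,\Delta_t\le\frac{\log 4m+\frac18+\frac1\lambda}{\lambda}+\frac1{\lambda^2}+\frac{2+n/\beta}T.$$

The last term is at most $\exp(-\lambda)$, so for $\lambda\ge1$ the total is at most $(\log m+4)/\lambda$.

The expected shortfall in discounted reward from step $t$ is $\sum_{l\ge0}\gamma^l\,\mathrm E\,\Delta_{t+l}$. The bound just proved holds from any starting state, and applying it from each time $l$ gives the second assertion. ∎

Regret here is measured at the states actually visited, as in Liu and Su (2020), so an irreversible mistake is charged only when it is made. Their optimistic algorithm needs far less time to reach a given accuracy. It relies, however, on visit counts, a table of action values, and a prescribed initialization. The present rule needs none of these, and its guarantee applies afresh after any change of environment.

## 7. Conclusions

For automata satisfying (A1)–(A3), with gains satisfying (2), Witten's modular question has an exact answer in irreducible environments. The answer depends only on how long a single automaton holds an action as a function of its mean reward. The automaton must not become too much more sensitive as its reward rises. Among designs that work for every discount factor, Robbins's rule lies exactly on the boundary (14), and those of Tsetlin and Krylov lie inside it. Majority voting fails for every discount factor, although each such automaton, used alone, is asymptotically optimal for all bandit problems with means in $(\frac12,1)$.

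The criterion has not been established for reducible environments, for gains outside (2), or for automata that do not forget their past. Theorem 2 covers all finite environments, but for one rule only, and its time bound is exponential in $\lambda$.
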